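# Softmax Weights Follow the Class-Wise Means under Light Enough Tails: Sharp Thresholds for I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik and Tamaazousti (2022) relate the weights of a Softmax layer to the centred class-wise means of Gaussian representations, and suggest that a finite fourth moment can replace Gaussianity. We determine how far this relaxation can go. We study the unpenalized, bias-free population cross-entropy with one-hot labels and a fixed number of classes. The means in $\mathbb R^p$ are delocalized and asymptotically orthonormal. In every class the noise has i.i.d. entries $\sigma z$, with $z$ standardized and $\mathbb Ez^4<\infty$.

For $\sigma^2\sim p^{-\epsilon}$ with $0<\epsilon<1$, the weights align with the centred means, for all such means, if and only if $\mathbb E\exp(c|z|^{2\epsilon/(1+\epsilon)})<\infty$ for every $c>0$. Otherwise, along a sequence of dimensions, they can be arbitrarily close to orthogonal to the span of the means. As $\sigma\to0$, a fourth moment alone guarantees alignment when $\liminf\sigma^2\log p>1/4$, and this constant is sharp. For power-law noise and a symmetric family of means, we compute the limiting weights below the threshold.

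## Introduction

A cheap way to reuse a pretrained network is to freeze its representation and replace the last layer by the centred class-wise means of the target data. Seddik and Tamaazousti (2022) support this practice through an analysis of the Softmax layer on Gaussian mixtures. They consider *near-optimal representations*, which have almost orthogonal means and almost isotropic covariances of size $O(p^{-\epsilon})$. Their Corollary 2 states that the cosine between each weight vector and its centred mean tends to one. Under exact within-class collapse, this is the self-duality of Papyan, Han, and Donoho (2020).

Since representations need not be Gaussian, Remarks 1 and 2 of Seddik and Tamaazousti appeal to the central limit theorem to cover i.i.d. noise with a bounded fourth moment. For isotropic covariances, their Remark 2 places the weights in the span of the means, up to a relative error $O(p^{-1/2})$. However, a near-optimal representation rarely produces an error. Its loss is then governed by events too rare for the central limit theorem to describe.

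Our **(1)** first contribution is a necessary and sufficient tail condition for alignment when the means are delocalized and all classes have variance $\sigma^2\sim p^{-\epsilon}$, $0<\epsilon<1$ (Theorem 1). It is a zero–one law: for each noise distribution, the worst limiting cosine is either one or arbitrarily close to zero. Thus the fourth-moment relaxation fails for one-hot labels in the near-optimal regime. At $\epsilon=1$, every non-Gaussian law admits a counterexample (Proposition 4).

Our **(2)** second contribution is the exact range in which moments suffice. With $\alpha\ge4$ moments, the critical variance is $1/((2\alpha-4)\log p)$. Our **(3)** third contribution identifies the weights below this threshold, for power-law tails and symmetric means with disjoint supports. Far below it, the coordinates of the means are replaced by their $(\alpha-1)$-th roots (Theorem 2).

Gaussian universality of empirical risk minimization has been proved under central limit assumptions on the scores (Montanari and Saeed 2022; Dandi et al. 2023). The closest negative result is due to Mai and Liao (2024), where a fixed number of non-Gaussian factors carry the signal; see also Yaakoubi et al. (2026). Other failures come from a shared random scale (Adomaityte, Sicuro, and Vivo 2023) or infinite variance (Takanami, Takahashi, and Kabashima 2026). Those works take the sample size proportional to $p$, whereas we study the population loss at diverging signal-to-noise ratio. Our counterexamples have i.i.d. noise, possibly with all moments finite. Their means and optimal weights are both delocalized, so their scores do satisfy the central limit theorem.

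The probabilistic ingredients are classical. The stretched exponential moment comes from Linnik's zones of normal convergence (Ibragimov and Linnik 1971). The logarithmic boundary, truncation and the single-big-jump principle are surveyed by Nagaev (1979). The exponent $1/(\alpha-1)$ also occurs in portfolios minimizing tail risk (Bouchaud et al. 1998). The work here is to control the cross-entropy minimizer, whose scale and delocalization are not known in advance, and to obtain a converse without any regularity of the tails.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $o(1)$ for vectors and matrices refers to it. We write $\mathrm{Cos}(u,v)=u^\top v/(\|u\|\|v\|)$, $\varphi(t)=\log(1+e^{-t})$ and $\Pi=I_k-\mathbf 1_k\mathbf 1_k^\top/k$. The standard basis of $\mathbb R^k$ is $(e_j)$. The $i$-th row of a matrix $M$, as a column vector, is $M_i$. A sequence $v\in\mathbb R^p$ is *flat* if $\|v\|_\infty=O(p^{-1/2})$. Limits are taken as $p\to\infty$ along an infinite set of integers.

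## Settings

Fix $k\ge2$, class proportions $\pi_j>0$, and a random variable $z$ with $\mathbb Ez=0$, $\mathbb Ez^2=1$ and $\mathbb Ez^4<\infty$. A representation from class $j$ is
$$x=m_j+\sigma Z,\qquad Z=(z_1,\dots,z_p),$$
where the $z_i$ are independent copies of $z$ and $\sigma=\sigma_p\to0$. Let $M=[m_1,\dots,m_k]$. The centred means $\bar m_\ell$ are the columns of $\bar M=M\Pi$.

**Assumption 1** (Admissible means). *$M^\top M\to I_k$, and $\max_i\|M_i\|\le A/\sqrt p$ for a constant $A$.*

For $W=[w_1,\dots,w_k]$, let $f=W^\top x$ and $P=\mathrm{softmax}(f)$. Write $\mathbb E_j$ for expectation in class $j$. The population loss is
$$\mathcal L(W)=\sum_j\pi_j\,\mathbb E_j[-\log P_j].$$
This is the loss of Seddik and Tamaazousti with infinitely many samples and with label smoothing sent to zero at each fixed $p$. We repeatedly use
$$\max_{\ell\ne j}\varphi(f_j-f_\ell)\le-\log P_j\le\sum_{\ell\ne j}\varphi(f_j-f_\ell).\tag{1}$$

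A common shift of the $w_\ell$ does not change the loss, so we impose $\sum_\ell w_\ell=0$. On these centred matrices, $\mathcal L$ is strictly convex. We say that *alignment holds* if the minimizer exists for large $p$ and $\mathrm{Cos}(w_\ell,\bar m_\ell)\to1$ for every $\ell$.

For Gaussian noise, balanced classes and orthonormal means, Bayes' formula shows that the minimizer is exactly $\bar M/\sigma^2$. All our counterexamples have balanced classes and orthonormal means.

## Main Results

### Preliminaries

Our first tool is an exponential change of measure. Put $\theta=1/(\sigma\sqrt p)$.

**Assumption 2** (Truncation). *$\theta\to0$, and there is $T=T_p$ such that, for every fixed $D$,*
$$\mathbb E\big[|z|^3e^{D\theta|z|};|z|\le T\big]=O(1),\qquad \Delta:=p\,\mathbb P(|z|>T)+\mathbb E[z^2;|z|>T]\to0.$$

Let $\Omega=\{\max_i|z_i|\le T\}$. Then $\mathbb P(\Omega^c)\le\Delta$, and Cauchy–Schwarz gives $\mathbb E[|z|;|z|>T]\le\Delta/\sqrt p$. Let $Q_v$ have density proportional to $e^{v^\top Z/\sigma}$ with respect to $\mathbb P(\cdot\mid\Omega)$.

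**Proposition 1.** *Under Assumption 2, the following hold for flat $u,v$.*

1. *$\mathbb E[e^{v^\top Z/\sigma}\mid\Omega]=\exp((\|v\|^2/2+o(1))/\sigma^2)$.*
2. *Under $Q_v$, the $z_i$ are independent, with variances $1+o(1)$ and bounded third absolute moments, uniformly in $i$. Moreover, $\sigma u^\top Z-u^\top v\to0$ in $L^2(Q_v)$.*
3. *If $Q_v(E_p)\to1$, then $\mathbb P(E_p)\ge\exp(-(\|v\|^2/2+o(1))/\sigma^2)$.*

*Proof.* Let $\xi$ be $z$ conditioned on $|z|\le T$, and let $\Lambda(s)=\log\mathbb Ee^{s\xi}$. Then $\mathbb E\xi=o(\theta)$ and $\mathbb E\xi^2\to1$. For $r=0,1,2$ and $|s|\le D\theta$,
$$|\mathbb E\xi^re^{s\xi}-\mathbb E\xi^r|\le|s|\,\mathbb E|\xi|^{r+1}e^{|s\xi|}=O(\theta).$$
Uniformly in this range, we obtain $\Lambda''(s)=1+o(1)$, $\Lambda'(s)=s+o(\theta)$ and $\Lambda(s)=s^2/2+o(\theta^2)$. The tilted third moments are bounded by assumption. Summing at $s=v_i/\sigma$ and using $p\theta^2=\sigma^{-2}$ proves items 1 and 2. Item 3 follows by changing measure, since $\sigma v^\top Z-\|v\|^2\to0$ under $Q_v$. □

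Our counterexamples use the *block model*: $p=kq$, $\pi_j=1/k$ and $m_j=e_j\otimes m$, where $m\in\mathbb R^q$ is a nonnegative unit vector. For $u\in\mathbb R^q$, let $L(u)$ be the loss of the weights $w_\ell=(\Pi e_\ell)\otimes u$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. differences of two independent copies of $z$. By (1),
$$\Phi(u)\le L(u)\le k\Phi(u),\qquad \Phi(u)=\mathbb E\varphi\Big(u^\top m+\sigma\sum_iu_i\zeta_i\Big).\tag{2}$$

**Proposition 2.** *In the block model, suppose $\mathbb P(\zeta>\|m\|_\infty/\sigma)>0$. Then the minimizer of $\mathcal L$ exists and has the form $w_\ell=(\Pi e_\ell)\otimes u$, where $u\ge0$ and $u_i=u_{i'}$ whenever $m_i=m_{i'}$. The projection of $w_\ell$ on the span of the means is $(u^\top m)\bar m_\ell$, and*
$$\mathrm{Cos}(w_\ell,\bar m_\ell)=\mathrm{Cos}(u,m).$$

*Proof.* The loss is invariant under simultaneous permutations of classes and blocks. The invariant centred matrices are exactly those of the stated form, so by convexity it suffices to minimize $L$. For each $u\ne0$, the argument of $\varphi$ in (2) is negative with positive probability. Hence $L$ is coercive.

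Uniqueness gives the equalities between coordinates. Replacing $u$ by its positive part does not decrease $u^\top m$ and removes independent centred noise. By Jensen's inequality it does not increase $L$, so $u\ge0$. The last claims follow from $\bar m_\ell=(\Pi e_\ell)\otimes m$. □

The same cosine holds between $w_j-w_\ell$ and $m_j-m_\ell$. The failures below are therefore not caused by centring the weights.

### Asymptotic Analysis of the Weights beyond Gaussian Noise

**Proposition 3** (A criterion for alignment). *Under Assumptions 1 and 2, suppose $\Delta\le e^{-c/\sigma^2}$ for some $c>1/4$ and all large $p$. Then the minimizer exists for large $p$ and satisfies $\sigma^2W=R\bar M+o(1)$, with scalars $R=R_p$ in a compact subset of $(0,\infty)$. In particular, alignment holds.*

*Proof.* See Supplement A. □

**Near-optimal representations.** At polynomially small variance, the criterion gives the best possible tail condition.

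**Theorem 1** (Zero–one law). *Let $0<\epsilon<1$ and $\gamma=2\epsilon/(1+\epsilon)$.*

*(a) If $\mathbb Ee^{c|z|^\gamma}<\infty$ for every $c>0$, then alignment holds for all admissible means whenever $\sigma^2\sim p^{-\epsilon}$.*

*(b) Otherwise, for every $\eta\in(0,1/2)$ there is a sequence of admissible block models with $p\to\infty$ and $\sigma^2\sim p^{-\epsilon}$ whose minimizers satisfy*
$$|\mathrm{Cos}(w_\ell,v)|\le2\eta\quad\text{for all }\ell\text{ and all }0\ne v\in\mathrm{span}(m_1,\dots,m_k).$$

*Proof.* For (a), note that $\theta\to0$ and take $T=\sqrt p/\sigma$. Then $\theta T=\sigma^{-2}\sim T^\gamma$, so eventually $\theta|z|\le2|z|^\gamma$ on $\{|z|\le T\}$. Also $\Delta=O(pe^{-T^\gamma})$. Proposition 3 applies. For (b), see Supplement B. □

The range of $\epsilon$ cannot be extended to one, even for bounded noise.

**Proposition 4** (The endpoint). *If $z$ is not Gaussian, there are a constant $s>0$ and a sequence of admissible block models with $\sigma^2\sim s/p$ whose minimizers exist and satisfy $\limsup\mathrm{Cos}(w_\ell,\bar m_\ell)<1$.*

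*Proof.* See Supplement C. □

**Noise with finitely many moments.** A *profile* is a nonnegative random variable $a$ with $\mathbb Ea^2=1$ that takes finitely many values with rational probabilities. Its block model has $m=(a_1,\dots,a_q)/\sqrt q$, where the empirical law of the $a_i$ is the law of $a$. For $0\le\kappa<1/4$, consider the following problem over functions $\psi=\psi(a)$:
$$\text{minimize}\quad J(\psi)=\frac{\mathbb E|\psi|^\alpha}{(\mathbb E[a\psi])^{\alpha-1}}\qquad\text{subject to}\quad\mathbb E[a\psi]-\kappa\,\mathbb E\psi^2\ge1.\tag{3}$$

**Theorem 2** (Logarithmic threshold).

*(a) Let $\alpha\ge4$ and $\mathbb E|z|^\alpha<\infty$. If $\sigma\to0$ and $\liminf\sigma^2\log p>1/(2\alpha-4)$, then alignment holds for all admissible means.*

*(b) Let $\alpha>4$ and $t^\alpha\mathbb P(\pm z>t)\to c_\pm\in[0,\infty)$, with $c_++c_->0$. Consider the block model of a profile $a$, with $\sigma^2\log p\to\tau<1/(2\alpha-4)$. Put*
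$$\kappa=(\alpha-2)\tau/2,\qquad N=\log(\sigma^{-\alpha}q^{\alpha/2-1}).$$
*Then (3) has a unique solution $\psi_\kappa$, and the minimizer satisfies $\sqrt q\,u_i/N-\psi_\kappa(a_i)\to0$ uniformly in $i$. The limiting cosine is less than one whenever $a$ takes two distinct positive values. If $\tau=0$, then $\psi_0\propto a^{1/(\alpha-1)}$ and*
$$\mathrm{Cos}(w_\ell,\bar m_\ell)\longrightarrow\frac{\mathbb E\,a^{\alpha/(\alpha-1)}}{\sqrt{\mathbb E\,a^{2/(\alpha-1)}}}.$$

*Proof.* For (a), take $T=\sigma\sqrt p$. Then $\theta\to0$, $\theta T=1$ and $\Delta=O(\sigma^{-\alpha}p^{1-\alpha/2})$, so Proposition 3 applies. For (b), see Supplement D. □

**Corollary 1.** *The constant in Theorem 2(a) is sharp for every $\alpha\ge4$. In particular, for every $0\le\tau<1/4$, alignment can fail with admissible means, a finite fourth moment and $\sigma^2\log p\to\tau$.*

*Proof.* Apply part (b) with a tail index slightly larger than $\alpha$. □

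## Examples

### Standard Noise Distributions

Let $\sigma^2\sim p^{-\epsilon}$ with $0<\epsilon<1$. Theorem 1 gives the following for standardized noise.

| Noise | Alignment for all admissible means |
|---|---|
| Bounded, Gaussian or Laplace | Holds for every $\epsilon$ |
| Weibull with shape $\beta<1$ | Holds exactly when $\epsilon<\beta/(2-\beta)$ |
| Log-normal | Fails for every $\epsilon$ |
| Student with more than four degrees of freedom | Fails for every $\epsilon$ |

For an explicit case, take Student noise with five degrees of freedom. Let one sixteenth of the entries of $m$ be 16 times as large as the rest. By Theorem 2(b), the corresponding entries of $u$ are asymptotically only twice as large as the rest. The cosine tends to $47/\sqrt{271\cdot19}\approx0.655$.

### Consequences for Transfer Learning

Seddik and Tamaazousti consider replacing the weights by the centred means (CM) or by learned linear combinations of the means (LWM). Both methods stay in the span of the means.

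**Corollary 2.** *In case (b) of Theorem 1, for any constant $C$, the models can be chosen so that every $W$ with columns in the span of the means has $\mathcal L(W)\ge C\min\mathcal L$.*

*Proof.* See the end of Supplement B. □

This is a relative gap: the minimal loss itself tends to zero.

## Conclusion

For i.i.d. noise of common variance and admissible means, we have found how far the Gaussian hypothesis behind the class-mean rule can be weakened. A fourth moment suffices down to variance $1/(4\log p)$, up to a constant factor arbitrarily close to one. Variance $p^{-\epsilon}$, $0<\epsilon<1$, requires stretched exponential moments, and without them almost all of each weight vector can lie outside the span of the means. These results concern the unpenalized population loss with one-hot labels. They do not address finite samples, fixed label smoothing or convergence rates.

## Supplementary Material

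### A. Proof of Proposition 3

We impose flatness as a constraint and then show that the constraint is inactive. Let $D=100kA$. Let $V=[v_1,\dots,v_k]$ minimize $\mathcal L(V/\sigma^2)$ over centred matrices with $\|V_i\|\le D/\sqrt p$ for all $i$. Denote this minimum by $\mathcal L^*$.

**Step 1: the loss.** The matrix $\bar M/2$ is feasible. For it, $f_j-f_\ell=d^\top x/\sigma^2$ with $d=(m_j-m_\ell)/2$. Both $d^\top m_j$ and $\|d\|^2$ tend to $1/2$. Since $\varphi(t)\le e^{-t}$, Proposition 1 bounds the contribution of $\Omega$ to $\mathbb E_j\varphi(f_j-f_\ell)$ by $\exp(-(1/4+o(1))/\sigma^2)$.

On $\Omega^c$, use $\varphi(f_j-f_\ell)\le1+|d^\top Z|/\sigma$ and
$$\sum_i\mathbb E[|d^\top Z|;|z_i|>T]\le\sum_i\big(|d_i|\Delta/\sqrt p+\|d\|\Delta/p\big)\le2\|d\|\Delta.$$
By (1) and the hypothesis on $\Delta$,
$$\mathcal L^*\le\exp(-(1/4-o(1))/\sigma^2).\tag{4}$$

**Step 2: the direction.** From now on $f=V^\top x/\sigma^2$. For $j\ne\ell$, put $d=v_j-v_\ell$, $g=d^\top m_j$ and $F=f_j-f_\ell$. Jensen's inequality gives $\mathcal L^*\ge\pi_j\varphi(g/\sigma^2)$, so $g\ge1/4-o(1)$. Thus $\|d\|$ is bounded away from zero, and it is bounded above by the constraint.

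Fix $\delta>0$ and let $v=-(g+\delta)d/\|d\|^2$. In class $j$ and under $Q_v$, we have $\sigma^2F\to-\delta$ in probability. Hence
$$\mathcal L^*\ge\exp\Big(-\Big(\frac{(g+\delta)^2}{2\|d\|^2}+o(1)\Big)\Big/\sigma^2\Big).$$
Compare with (4) and let $\delta\to0$. This gives $d^\top m_j/\|d\|\ge1/\sqrt2-o(1)$. Exchanging $j$ and $\ell$ gives the same bound for $-d^\top m_\ell/\|d\|$. Therefore $d=R_{j\ell}(m_j-m_\ell)+o(1)$ for scalars $R_{j\ell}$. Summing around triples of classes shows that these scalars agree up to $o(1)$. Since $V$ is centred,
$$V=R\bar M+o(1),\qquad 1/4-o(1)\le R=O(1).\tag{5}$$

**Step 3: the scale.** We show that eventually $R<60k$. Suppose otherwise, and pass to a subsequence.

Let $\mathrm{Ent}(P)=-\sum_\ell P_\ell\log P_\ell$, so that $-\log P_j=\mathrm{Ent}(P)+P^\top f-f_j$. The average of $P^\top f-f_j$ is the derivative of $\mathcal L(tV/\sigma^2)$ at $t=1$. It is nonpositive, since shrinking $V$ is feasible. Using $-P_\ell\log P_\ell\le\sqrt{P_\ell}$ and $-P_j\log P_j\le1-P_j$, we get
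$$\mathcal L^*\le\mathbb E\,\mathrm{Ent}(P)\le2\sum_j\pi_j\sum_{\ell\ne j}\mathbb E_j\min\big(1,e^{-(f_j-f_\ell)/2}\big).\tag{6}$$

Fix $j\ne\ell$ and work in class $j$. Under $Q_{-sd}$, the mean of $\sigma^2F$ is continuous in $s$ and equals $R-2sR^2+o(1)$ on $[0,1]$. It therefore vanishes at some $s=1/(2R)+o(1)\le1/4$. Write $Q$ for this law. Its density with respect to $\mathbb P(\cdot\mid\Omega)$ is $e^{-sF}/\nu_{j\ell}$, where
$$\nu_{j\ell}=\mathbb E_j[e^{-sF}\mid\Omega]=\exp(-(1/4+o(1))/\sigma^2).$$
In particular, $\Delta=o(\sigma\nu_{j\ell})$.

Under $Q$, the variable $sF$ is centred with variance $(1+o(1))/(2\sigma^2)$. The Berry–Esseen theorem (Feller 1971) bounds the Kolmogorov distance between a standardized sum of independent centred $X_i$ and the normal law by $C\sum\mathbb E|X_i|^3/(\sum\mathbb EX_i^2)^{3/2}$. Here that bound is $O(p^{-1/2})=o(\sigma)$. Since $1/2<1/\sqrt\pi<1$, eventually $sF$ lies in each unit interval with $Q$-probability at most $\sigma$, and in $[-2,-1]$ with $Q$-probability at least $\sigma/2$.

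Using $\varphi(F)\ge-F$ on the latter event,
$$\mathbb E_j\varphi(F)\ge\mathbb P(\Omega)\,\nu_{j\ell}\,\frac{e^{-2}}s\,\frac\sigma2=(1+o(1))e^{-2}R\,\sigma\nu_{j\ell}.$$
On the other hand,
$$\mathbb E_j\min(1,e^{-F/2})\le\nu_{j\ell}\,\mathbb E_Qe^{-s|F|}+\Delta\le\frac{2\sigma\nu_{j\ell}}{1-e^{-1}}+\Delta\le4\sigma\nu_{j\ell}.$$
By (1), $\mathcal L^*\ge k^{-1}\sum_j\pi_j\sum_{\ell\ne j}\mathbb E_j\varphi(f_j-f_\ell)$. Together with (6), these estimates give $R\le(8e^2+o(1))k<60k$, a contradiction.

**Step 4: removing the constraint.** Let $y$ be the one-hot label and $B=\mathbb E[(y-P)y^\top]$. Put $b_{j\ell}=e_j-e_\ell$. The Jacobian of the Softmax is $\sum_{j<\ell}P_jP_\ell\,b_{j\ell}b_{j\ell}^\top$.

The vector $f^{(i)}=f-z_iV_i/\sigma$ is independent of $z_i$. Integrating the Jacobian from $f^{(i)}$ to $f$ expresses the gradient in row $i$ exactly as
$$\mathbb E[(P-y)x_i]=-BM_i+H_iV_i,\qquad H_i=\sum_{j<\ell}c^{(i)}_{j\ell}\,b_{j\ell}b_{j\ell}^\top,$$
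where
$$c^{(i)}_{j\ell}=\mathbb E\Big[z_i^2\int_0^1(P_jP_\ell)(f^{(i)}+tz_iV_i/\sigma)\,dt\Big].$$
Define the matrix $H$ likewise, with coefficients $c_{j\ell}=\mathbb E[P_jP_\ell]$.

Along this segment, $\log(P_jP_\ell)$ changes by at most $4D\theta|z_i|$. By Assumption 2, both $c^{(i)}_{j\ell}$ and $c_{j\ell}$ equal
$$(1+o(1))\,\mathbb E[(P_jP_\ell)(f^{(i)})]+O(\Delta),$$
uniformly in $i$. To discard $O(\Delta)$, tilt class $j$ by $v=(m_\ell-m_j)/2$. By (5), $\sigma^2f-R\Pi(e_j+e_\ell)/2\to0$ in $Q_v$-probability. Thus $\sigma^2\log(P_jP_\ell)\to0$ in $Q_v$-probability, and Proposition 1 gives $c_{j\ell}\ge\exp(-(1/4+o(1))/\sigma^2)$. Hence $c^{(i)}_{j\ell}/c_{j\ell}\to1$ uniformly.

All inverses below are taken on $\mathbf 1_k^\perp$. The matrix $H_i$ is the Laplacian of a complete graph with positive weights. By the maximum principle, $h=H_i^{-1}b_{j\ell}$ is largest at $j$ and smallest at $\ell$. Also
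$$c^{(i)}_{j\ell}(h_j-h_\ell)^2\le h^\top H_ih=h_j-h_\ell.$$
Since $h$ sums to zero, $\|c^{(i)}_{j\ell}h\|_\infty\le1$. Consequently, uniformly in $i$,
$$H_i^{-1}H=I+\sum_{j<\ell}\Big(\frac{c_{j\ell}}{c^{(i)}_{j\ell}}-1\Big)c^{(i)}_{j\ell}H_i^{-1}b_{j\ell}b_{j\ell}^\top=I+o(1).$$

Put $X=H^{-1}B$ and $U_i=H_i^{-1}BM_i=(I+o(1))XM_i$. The optimality conditions are $(H_i+\lambda_iI)V_i=H_iU_i$, with $\lambda_i\ge0$ and $\lambda_i=0$ on inactive rows. Thus $\|V_i\|\le\|U_i\|$ on every row, and $XM_i=V_i+o(p^{-1/2})$ uniformly on inactive rows.

An active row satisfies $\|V_i-R\bar M_i\|\ge40kA/\sqrt p$. By (5), there are only $o(p)$ such rows. Multiply the relation for inactive rows by $M_i^\top$ and sum over them:
$$X(I+o(1))=V^\top M+o(1)=R\Pi+o(1).$$
It follows that $\|V_i\|\le\|U_i\|\le(R+o(1))A/\sqrt p<D/\sqrt p$ for every $i$. No constraint is active, so by convexity $V/\sigma^2$ is the global minimizer. □

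### B. Proof of Theorem 1(b) and Corollary 2

The proof also covers $\epsilon=\gamma=1$ if $\mathbb Ee^{c|z|}=\infty$ for every $c>0$. We need that case in Supplement C.

**Step 1: a scale at which one jump dominates.** The variable $\zeta$ is symmetric and unbounded. Define $\Psi$ and $N$ by
$$\Psi(t)=\mathbb E(\zeta/t-1)_+=t^{-3}e^{-N(t)}.$$
The function $N$ is continuous, and $N(t)\ge\log t-O(1)$ because $\Psi(t)\le t^{-4}\mathbb E\zeta^4$. Fix $s_0\ge1$ such that $N\ge1$ on $[s_0,\infty)$.

Chebyshev's inequality gives $\Psi(r)\ge\mathbb P(\zeta>2r)\ge\frac38\mathbb P(|z|>2r+2)$. The divergence hypothesis therefore provides a constant $c_1$ and a sequence $r\to\infty$ with $N(r)\le c_1r^\gamma$ and $N(r)/r\to0$.

Let $r'$ minimize $N(s)/s$ on $[s_0,r]$, and let $t$ minimize $N$ on $[r',\infty)$. Then $N(r')/r'\to0$, so $r'\to\infty$. Also $N(r')\le c_1r'r^{\gamma-1}\le c_1r'^\gamma$. Considering $s\le r'$ and $s\ge r'$ separately gives
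$$N(t)\le c_1t^\gamma,\qquad N(t)/t\to0,\qquad N(s)\ge N(t)\min(1,s/t)\quad(s\ge s_0).\tag{7}$$
We now let $t\to\infty$ along this sequence and write $N=N(t)$.

**Step 2: the model.** Fix an integer $K\ge3000k\eta^{-6}$, to be enlarged below. Set
$$q=(K^2+1)n,\qquad\sigma=\frac{\sqrt n}{\eta t},\qquad m=\Big(\sqrt{\tfrac{1-\eta^2}{n}}\,\mathbf 1_n,\ \tfrac{\eta}{K\sqrt n}\,\mathbf 1_{K^2n}\Big).$$
Choose integers $n$ with $n^{1+\epsilon}\sim(\eta t)^2(k(K^2+1))^{-\epsilon}$, so that $\sigma^2\sim p^{-\epsilon}$. The means are admissible, and Proposition 2 applies. Since $t\le\sqrt p/(\eta K\sigma)$,
$$N\sigma^2\le(1+o(1))\,c_1(\eta K)^{-\gamma}.\tag{8}$$
Put $\omega=n\Psi(t)$. Since $\log t\le N+O(1)$ and $n=o(t^2)$, eventually $e^{-5N}\le\omega\le e^{-N}$.

**Step 3: weights that ignore the large coordinates.** Let $T=\eta^2Kt/6\ge2t$ and $\lambda=N/T\to0$. Take $u^0=(0,(\lambda/\sigma)\mathbf 1_{K^2n})$, whose margin is $m^\top u^0=6N$.

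For $2s_0\le s\le T$, (7) gives
$$\mathbb P(\zeta>s)\le\Psi(s/2)\le8s^{-3}e^{-\lambda s}.$$
Let $\hat\zeta$ be $\zeta$ clipped to $[-T,T]$. By symmetry and $\sinh x\le xe^x$,
$$\mathbb Ee^{\lambda\hat\zeta}=1+2\lambda\int_0^T\sinh(\lambda s)\,\mathbb P(\zeta>s)\,ds\le1+C_0\lambda^2$$
once $\lambda\le1$, where $C_0$ depends only on the law of $z$. We have $K^2n\lambda^2=36N^2\sigma^2/\eta^2$. By (8), we can fix $K$ so large that eventually $C_0K^2n\lambda^2\le N$.

Now use $\varphi(x+x')\le e^{-x}+|x'|$ and $\mathbb E|\zeta-\hat\zeta|=2T\Psi(T)$. They give
$$\Phi(u^0)\le e^{-5N}+2NK^2n\Psi(T).$$
By (7), $\Psi(T)\le(t/T)^3\Psi(t)$. Thus, eventually,
$$\min L\le\Big(\frac{432k}{\eta^6K}+o(1)\Big)N\omega\le0.15\,N\omega.\tag{9}$$

**Step 4: correlated weights have larger loss.** Let $u\ge0$ be constant on each of the two groups of coordinates, with $\mathrm{Cos}(u,m)>2\eta$. We claim that, for large $t$ and uniformly in such $u$,
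$$L(u)\ge N\omega/6.\tag{10}$$
Let $g=u^\top m$. If $g<N/2$, then $L(u)\ge\varphi(N/2)\ge Ne^{-N}$, which suffices. Suppose $g\ge N/2$. From
$$2\eta\|u\|<g\le\sqrt n\,u_1+\eta\|u\|$$
and $\|u\|\ge g$, we get $\sigma u_1\ge g/t$. Use $\varphi(x)\ge(-x)_+$, symmetry, and Jensen's inequality on the second group:
$$L(u)\ge g\,\mathbb E\Big(t^{-1}\sum_{i\le n}\zeta_i-1\Big)_+.$$
For each $i\le n$, consider the event that $\zeta_i>t$ while the other $n-1$ variables lie in $[-t,t]$ and have nonnegative sum. These events are disjoint. The condition on the other variables has probability at least $(1-2n/t^2)/2\ge1/3$. The last expectation is therefore at least $n\Psi(t)/3$, proving (10).

By (9) and (10), the minimizer has $0\le\mathrm{Cos}(u,m)\le2\eta$. Proposition 2 gives Theorem 1(b).

For Corollary 2, centre $W$ and average it over permutations. This does not increase the loss and produces $u=gm$. If $g\le0$, the loss is at least $\log2$. If $g>0$, (10) applies. By (9), the ratio to the optimum is at least $\eta^6K/(2592k)-o(1)$, and $K$ can be arbitrarily large. □

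### C. Proof of Proposition 4

By Supplement B, we may assume that $\Gamma(s)=\log\mathbb Ee^{s\zeta}$ is finite near zero. Cramér's decomposition theorem says that independent summands of a Gaussian variable are Gaussian (Feller 1971). Hence $\zeta$ is not Gaussian. There are thus $0<h_1<h_2$ in the interior of the domain of $\Gamma$ such that $\mu=(\Gamma'(h_1),\Gamma'(h_2))$ is not parallel to $h=(h_1,h_2)$.

Take $q=2n$, $\sigma^{-2}=n\|\mu\|^2$ and $m=\sigma(\mu_1\mathbf 1_n,\mu_2\mathbf 1_n)$. Proposition 2 applies because $\Gamma'(h_2)<\operatorname{ess\,sup}\zeta$. Let
$$I(\xi)=\sup_{s\in\mathbb R^2}\{s^\top\xi-\Gamma(s_1)-\Gamma(s_2)\}.$$
At $\xi=\mu$ the supremum is attained at $h$, and $\nabla I(\mu)=h$. The choice $u=\sigma^{-1}(h_1\mathbf 1_n,h_2\mathbf 1_n)$ and the bound $\varphi(x)\le e^{-x}$ give $\min L\le ke^{-nI(\mu)}$.

Since $h$ and $\mu$ are not parallel, there is $\mu'$ near $\mu$ with $\mu^\top(\mu'-\mu)>0$ and $I(\mu')<I(\mu)$. Let $S\in\mathbb R^2$ contain the averages of $-\zeta_i$ over the two groups. Cramér's lower bound (Dembo and Zeitouni 1998) states that $\mathbb P(S\in G)\ge e^{-n(I(\mu')+o(1))}$ for every open $G\ni\mu'$.

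Suppose $\mathrm{Cos}(u,m)\to1$ along a subsequence of minimizers. For a small enough ball $G$, the event $S\in G$ then eventually makes the argument of $\varphi$ in (2) negative. Thus $\min L\ge e^{-n(I(\mu')+o(1))}$, a contradiction. □

### D. Proof of Theorem 2(b)

Write $g=g(\psi)=\mathbb E[a\psi]$. The functions $\psi$ form a finite-dimensional space.

**Step 1: the limiting problem.** The feasible set of (3) is closed and convex, and $2a$ is strictly feasible. On $\{g>0\}$, we have $J(\psi)\ge(\mathbb E|\psi|^\alpha)^{1/\alpha}$, so a minimizer exists. As the perspective of a strictly convex function, $J$ is strictly convex except along rays. Along rays, $J(s\psi)=sJ(\psi)$. The minimizer $\psi_\kappa$ is therefore unique. Taking positive parts shows that it is nonnegative.

The Lagrange conditions give
$$\psi_\kappa^{\alpha-1}+\lambda\psi_\kappa=\lambda'a,\qquad\lambda\ge0,\quad\lambda'>0,$$
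with $\lambda=0$ when $\kappa=0$. This identifies $\psi_0$ up to scale. It also rules out $\psi_\kappa\propto a$ when $a$ takes two distinct positive values. Only convergence remains to be proved.

**Step 2: asymptotics of the loss.** Let $L[\psi]$ be the loss of $u_i=N\psi(a_i)/\sqrt q$, and put $b=\sigma/\sqrt q$. Then $qb^\alpha=e^{-N}$ and $N\sigma^2\to\kappa$. By symmetry we work in class 1. Up to a common shift, $f/N$ is $ge_1$ plus a term $b\psi(a_i)z\,e_\ell$ for each coordinate $i$ of each block $\ell$, with independent copies of $z$.

Let $\psi_p\ge0$ converge to $\psi$, with $g=g(\psi)>0$. Fix $\delta>0$ such that $\delta\max\psi<\min(g,1/\alpha)$. Put $T=\delta/b$ and $\Omega=\{\max_i|z_i|\le T\}$. We claim that the two parts of $L[\psi_p]$ satisfy
$$\mathbb E_1[-\log P_1;\Omega]\le\exp\big(-N(g-\kappa\mathbb E\psi^2-o(1))\big),\tag{11}$$
$$\mathbb E_1[-\log P_1;\Omega^c]=(CJ(\psi)+o(1))Ne^{-N},\qquad C=\frac{(k-1)c_++c_-}{\alpha-1}>0.\tag{12}$$

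For $s=\pm Nb\psi_p(a_i)$, Taylor's formula gives
$$\mathbb E[e^{sz};|z|\le T]\le1+O(|s|T^{1-\alpha})+\frac{s^2}2\big(1+O(|s|e^{|s|T})\big).$$
The first error, summed over the coordinates, is $O(Ne^{-N})$. The relative error in the last term tends to zero because $b\le e^{-N/\alpha}$. Multiplying over two blocks and using $-\log P_1\le\sum_{\ell\ne1}e^{f_\ell-f_1}$ proves (11).

For (12), note that $-\log P_1$ lies between $N\chi$ and $N\chi+\log k$, where $\chi=\max_\ell(f_\ell-f_1)/N$ is a Lipschitz function of $f/N$. Condition on the value $z$ of one coordinate, with $|z|>T$. The other coordinates contribute $O(\sigma)$ to $f/N$ in $L^1$. Up to this error, $\chi$ equals
$$\big(\pm b\psi_p(a_i)z-g(\psi_p)\big)_+,$$
with the minus sign in block 1 and the plus sign elsewhere. This expression vanishes for $|z|\le T$. Integrating the tail shows that its expectation is
$$b^\alpha\Big(\frac{c_\pm\psi(a_i)^\alpha}{(\alpha-1)g^{\alpha-1}}+o(1)\Big).$$
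Since $p\,\mathbb P(|z|>T)=O(e^{-N})$, the errors $\log k+O(N\sigma)$ contribute $o(Ne^{-N})$ in total. Summing over coordinates proves the upper bound in (12). For the lower bound, also require all other coordinates to lie in $[-T,T]$. This makes the events disjoint, is independent of the chosen coordinate, and has probability $1-o(1)$.

**Step 3: small loss forces feasibility.** In the setting of Step 2, suppose $L[\psi_p]\le e^{-N(1-o(1))}$. We show that $s\psi$ is feasible for some $s\in[0,1]$.

If $\kappa=0$, Jensen's inequality gives $g\ge1$, and we take $s=1$. If $\kappa>0$, Assumption 2 holds with truncation level $\sigma\sqrt p$. The vector $d=\sigma^2(w_1-w_2)$ is flat, with $d^\top m_1\to\kappa g$ and $\|d\|^2\to2\kappa^2\mathbb E\psi^2$. Let $s=\min(1,g/(2\kappa\mathbb E\psi^2))$. Under $Q_{-sd}$,
$$(f_1-f_2)/N\to r:=g-2s\kappa\mathbb E\psi^2\ge0$$
in probability. Proposition 1 yields
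$$L[\psi_p]\ge\exp\big(-N(r+s^2\kappa\mathbb E\psi^2+o(1))\big).$$
Since $(1-s)r=0$, we have $r+s^2\kappa\mathbb E\psi^2=sg-s^2\kappa\mathbb E\psi^2$. This quantity must be at least one, as required.

**Step 4: convergence.** Suppose that along a subsequence the minimizers of $L[\cdot]$, which are nonnegative, stay outside a ball around $\psi_\kappa$. Shrink the ball so that $g>0$ on its closure. For small $\rho>0$, the function $\psi'=(1-\rho)\psi_\kappa+2\rho a$ is inside the ball and strictly feasible. By (11) and (12),
$$L[\psi']=(CJ(\psi')+o(1))Ne^{-N}.$$

The segment from $\psi'$ to the minimizer meets the boundary sphere at a nonnegative function. By convexity, its loss is at most $L[\psi']$. By (12) and Step 3, any limit point $\psi$ of these functions has $J(\psi)\le J(\psi')$, and $s\psi$ is feasible for some $s\in[0,1]$.

Let $\rho\to0$ and use compactness. We obtain $\psi$ on the sphere and $s\in(0,1]$ such that $s\psi$ is feasible and
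$$J(\psi_\kappa)\le J(s\psi)=sJ(\psi)\le sJ(\psi_\kappa).$$
Hence $s=1$, and uniqueness gives $\psi=\psi_\kappa$. This contradicts the fact that $\psi$ lies on the sphere. The statements about cosines follow from Proposition 2. □
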